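# Existence and Uniqueness of Equilibria for Time-Inconsistent Volterra Control with Bounded Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study time-inconsistent control of Volterra processes with Hurst index $H\in(0,1/2]$. Han and Wong showed that a smooth solution of an extended path-dependent Hamilton-Jacobi-Bellman system yields an equilibrium, and left the solvability of that system open. We assume a compact convex action set, a strongly concave Hamiltonian, and data that are bounded and Lipschitz up to a weight at maturity. The control acts on the Volterra drift within the range of the noise, and on the drift and volatility of a linear state such as wealth. We prove that the system then has a unique mild solution on every horizon. This solution yields an equilibrium, which is unique almost everywhere among Borel feedback functions of the Volterra path and its forward curve. Preferences may depend on the current rough state and nonlinearly on expectations. From an $H$-Hölder initial path, a deviation of length $h$ gains $O(h^{1+2H})$, and equilibria of the game with commitment period $h$ lie within $O(h^H)$ of ours. Both rates are sharp.

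## 1 Introduction

Mean-variance (MV) criteria, non-exponential discounting and state-dependent risk aversion all lead to control problems in which today's optimal plan is abandoned tomorrow. Following Strotz (1955), one looks for an equilibrium of the game between the agent's successive selves. For diffusions, Björk et al. (2017) obtain equilibria from smooth solutions of an extended Hamilton-Jacobi-Bellman (HJB) system.

Rough volatility (Gatheral et al., 2018) calls for Volterra state processes, which are in general neither Markov processes nor semimartingales. Using the calculus of Viens and Zhang (2019), Han and Wong (2021) derive an extended path-dependent HJB (PHJB) system for them. Their main theorem says that if this system has a smooth solution with an admissible maximizer, then the maximizer is an equilibrium. They solve three models explicitly and pose existence and uniqueness for the system as an open problem. Their theorem also leaves open whether other equilibria exist.

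Later work goes beyond verification for semimartingale states. Hernández and Possamaï (2023) characterize non-Markovian equilibria by backward stochastic differential equations (BSDEs), and prove well-posedness for drift control under global Lipschitz conditions. Possamaï and Rossato (2025) characterize equilibria with nonlinear functions of expectations by a quadratic BSDE system. Possamaï and Rodriguez Polo (2026) treat state-dependent preferences for Markov diffusions. Their use of the Itô-Kunita-Wentzell formula requires the preference parameter to be a semimartingale. For diffusions, see also Yong (2012) and the preprint arXiv:2612.24784 on equilibrium HJB equations, and Wang et al. (2026) on relaxed equilibria. Desmettre (2026) proves a convergence rate for discrete equilibria, given a smooth uniformly elliptic limit. We know of no general existence and uniqueness theorem for nonlinear time-inconsistent Volterra problems.

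Even with bounded actions, the equilibrium BSDE is not Lipschitz. Its generator contains the product of $Z$ and a function of $Z$, so differences of solutions behave as in a fully coupled quadratic system. Global results for such systems usually need a Markov structure (Xing and Žitković, 2018) or restrictions on the coupling (Jackson and Žitković, 2022; Fan et al., 2024). Nam (2019) gives a global result, by backward iteration, for certain finite systems whose data are Lipschitz in the driving path. A rough Volterra process is in general not even continuous in that path.

Our argument rests on two observations. First, on time steps of a fixed size, $Z$ is the sum of a part bounded in terms of the preceding step and a part that is small in BMO. Second, the singularity of the kernel costs only the power $1-H$ of the bound being proved, so the estimate closes for every $H>0$. The stability of linear BSDEs with small or sliceable BMO coefficients is known (Delbaen and Tang, 2010; Jackson and Žitković, 2022), and splitting arguments appear in Frei (2014). We estimate $Z$ by resampling the noise, as in Geiss and Ylinen (2021).

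We assume compact convex actions, a strongly concave Hamiltonian, weighted bounded Lipschitz data, and control of the Volterra process through a Girsanov drift. For this class, Theorem 2.9 improves the verification theorem in four ways.

- The PHJB system has a unique mild solution on every horizon, so its solvability is no longer a hypothesis. No smallness, monotonicity or ellipticity condition is needed.
- The resulting strategy is an equilibrium at every path, with a bound on the gain that is uniform over deviations. This includes problems in which the smoothness assumption of Han and Wong fails.
- Every Borel equilibrium coincides with this strategy almost everywhere.
- Approximate equilibria of games with short commitment periods are close to it, at a rate that is sharp in $H$.

The verification theorem of Han and Wong also allows unbounded actions, polynomially growing data and a controlled diffusion coefficient in the Volterra equation. We make no claim in those cases, or for the square-root coefficient of the rough Heston model.

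Section 2 formulates the problem and states the main results. Section 3 gives examples, including portfolio selection under rough volatility and an example showing sharpness. Section 4 concludes. Appendix A collects standard tools, and Appendix B contains the proofs.

## 2 Problem formulation

### 2.1 Volterra processes

Fix $T>0$ and $H\in(0,1/2]$, and put
$$k(t)=t^{H-1/2},\qquad w(t)=k(T-t)/k(T)\ge1. \tag{2.1}$$
The letter $c$ denotes positive constants that depend only on the data and may change from line to line. Note that $\int_s^{s+h}w^2\,dr\le ch^{2H}$.

Let $\Omega=C([0,T];\mathbb R^n)$, with supremum norm $\|\cdot\|$. For $x\in\Omega$ write
$$|x|_r=|x_r|+\Big(\int_0^r|x_s|^2ds\Big)^{1/2}.$$
The action set $U$ is a nonempty compact convex subset of a Euclidean space. Fix $\kappa>0$. A Borel map $\varphi$ on $[0,T)\times\Omega\times U$ is *of order $j$* if
$$|\varphi(r,x,u)|\le\kappa w(r)^j,\qquad |\varphi(r,x,u)-\varphi(r,x',u)|\le\kappa w(r)^j|x-x'|_r.$$
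Such maps are non-anticipative.

**Assumption 2.1.** The Borel kernel $K(s,r)\in\mathbb R^{n\times n}$, $r<s$, is continuously differentiable in $s$, with
$$|K(s,r)|\le\kappa k(s-r),\qquad|\partial_sK(s,r)|\le\kappa(s-r)^{H-3/2}.$$
The maps $b(r,x)\in\mathbb R^n$ and $\sigma(r,x)\in\mathbb R^{n\times d}$ are of order $0$. The map $\lambda(r,x,u)\in\mathbb R^d$ is of order $1$ and is $C^1$ in $u$, with $\partial_u\lambda$ of order $0$.

Let $W$ be a $d$-dimensional Brownian motion under $\mathbb P$. Given an *initial pair* $(t,\omega)\in[0,T)\times\Omega$, let $(\mathcal F_r)_{r\ge t}$ be the augmented filtration of $W-W_t$, and write $\mathbb E_r=\mathbb E[\,\cdot\,|\mathcal F_r]$. For $r\in[t,T]$ and $s\in[0,T]$, define
$$\omega^r_s=\omega_s+\int_t^{t\vee(r\wedge s)}K(s,q)\big[b(q,X)\,dq+\sigma(q,X)\,dW_q\big],\qquad X=\omega^T. \tag{2.2}$$
Thus $X$ is the Volterra process. The path $\omega^r$ is the concatenation $X\otimes_r\Theta^r$ of Viens and Zhang (2019): it equals $X$ up to time $r$ and the forward curve afterwards.

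A *control* is a progressively measurable $U$-valued process $u$. Let $\mathbb P^u$ have density $\mathcal E(\int_t^\cdot\lambda(r,X,u_r)\cdot dW_r)_T$. Then $W^u=W-\int_t^\cdot\lambda\,dr$ is a $\mathbb P^u$-Brownian motion, and
$$X_s=\omega_s+\int_t^sK(s,r)\big[(b+\sigma\lambda)(r,X,u_r)\,dr+\sigma(r,X)\,dW^u_r\big]. \tag{2.3}$$
A *strategy* is any Borel map $\mathbf u:[0,T)\times\Omega\to U$. It generates the control $u_r=\mathbf u(r,\omega^r)$, and (2.3) is then a weak solution of the closed-loop equation.

### 2.2 Equilibrium under time-inconsistent preferences

We collect all expectations that matter to the agent into one vector in a separable Hilbert space $\mathcal H$. Let $F(x)$ and $C(r,x,u)$ take values in $\mathcal H$. Let $A(r,x,u)$ and $B_i(r,x,u)$, $1\le i\le d$, be bounded operators on $\mathcal H$.

**Assumption 2.2.** $F$ is bounded, and Lipschitz for $|\cdot|_T$. The maps $C$ and $A$ are of order $2$, and the $B_i$ are of order $1$. The maps $C,A,B_i$ are $C^1$ in $u$, and their $u$-derivatives are of one order lower.

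Given a control $u$, a time $s\ge t$ and $p\in\mathcal H$, consider the linear state
$$d\Pi_r=A^*\Pi_r\,dr+\sum_iB_i^*\Pi_r\,dW^{u,i}_r,\qquad\Pi_s=p, \tag{2.4}$$
with coefficients evaluated at $(r,X,u_r)$. Its drift and volatility are both controlled. Define $Y^u_s\in\mathcal H$ by
$$\langle p,Y^u_s\rangle=\mathbb E^u_s\Big[\langle\Pi_T,F(X)\rangle+\int_s^T\langle\Pi_r,C(r,X,u_r)\rangle\,dr\Big],\qquad p\in\mathcal H. \tag{2.5}$$
When $A=B=0$, this is simply $Y^u_s=\mathbb E^u_s[F+\int_s^TC\,dr]$. For a Borel function $G:[0,T]\times\mathbb R^n\times\mathcal H\to\mathbb R$, the reward is
$$J(t,\omega;u)=G(t,\omega_t,Y^u_t). \tag{2.6}$$
Section 3.1 writes the reward of Han and Wong in this form.

For $y\in\mathcal H$ and $z\in\mathcal H^d$, put
$$f(r,x,u,y,z)=C+Ay+\sum_i(B_i+\lambda_i)z_i. \tag{2.7}$$
A *solution* of a BSDE always means an adapted pair $(Y,Z)$ with $Y$ continuous and $\mathbb E[\sup|Y|^2+\int|Z|^2dr]<\infty$.

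**Lemma 2.3.** *Under Assumptions 2.1 and 2.2, $Y^u$ is well defined and is the first component of the unique solution of*
$$Y^u_s=F(X)+\int_s^Tf(r,X,u_r,Y^u_r,Z^u_r)\,dr-\int_s^TZ^u_r\,dW_r. \tag{2.8}$$
*Moreover $|Y^u|\le R$, with $R$ independent of the initial pair and the control.*

**Assumption 2.4.** $G$ is Fréchet differentiable in its last variable, with gradient $G_y$. There are $m>0$ and a bounded closed convex set $\mathcal O\subset\mathcal H$, in which all the processes $Y^u$ take their values, such that:

1. $G_y$ is bounded and Lipschitz on $[0,T]\times\mathbb R^n\times\mathcal O$.
2. For all $r,x,z$ and $y\in\mathcal O$, the Hamiltonian
$$\mathfrak h(r,x,y,z,u)=\langle G_y(r,x_r,y),f(r,x,u,y,z)\rangle \tag{2.9}$$
is strongly concave in $u$, in the sense that $\mathfrak h+\frac m2|u|^2$ is concave.

The ball of radius $R$ always contains the values of $Y^u$. A smaller set $\mathcal O$ is useful in Section 3.3.

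Let $u\oplus_h\mathbf u$ be the control that equals $u$ on $[t,t+h)$ and follows the strategy $\mathbf u$ afterwards. Consider the condition
$$\limsup_{h\downarrow0}\frac{J(t,\omega;u\oplus_h\mathbf u)-J(t,\omega;\mathbf u)}h\le0. \tag{2.10}$$

**Definition 2.5.** A strategy is an *equilibrium* if (2.10) holds for every initial pair and every control $u$. It is an *a.e. equilibrium from $(t,\omega)$* if, for every constant control and almost every $r\in[t,T)$, condition (2.10) holds at the pair $(r,\omega^r)$ almost surely.

Han and Wong impose (2.10) on the support of the equilibrium path. Since the measures $\mathbb P^u$ are equivalent, that requirement lies between the two notions above. We prove existence for the stronger notion and uniqueness for the weaker one.

### 2.3 Extended path-dependent HJB equation

**Lemma 2.6.** *Under Assumptions 2.1, 2.2 and 2.4, the Hamiltonian has a unique maximizer $\psi(r,x,y,z)\in U$ for $y\in\mathcal O$. The map $\psi$ is Borel, and*
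$$\mathfrak h(r,x,y,z,u)-\mathfrak h(r,x,y,z,\psi)\le-\tfrac m2|u-\psi|^2, \tag{2.11}$$
$$|\psi(r,x,y,z)-\psi(r,x',y',z')|\le c(w(r)+|z|)\big(|x-x'|_r+|y-y'|\big)+c|z-z'|. \tag{2.12}$$

Write $K^t=K(\cdot,t)$. With the derivatives of Viens and Zhang (2019), the extended PHJB system for our problem is
$$\begin{aligned}
&\partial_tv+\langle\partial_\omega v,K^tb\rangle+\tfrac12\langle\partial^2_{\omega\omega}v,(K^t\sigma,K^t\sigma)\rangle+f(t,\omega,\hat{\mathbf u},v,\zeta)=0,\qquad v(T,\cdot)=F,\\
&\zeta=\langle\partial_\omega v,K^t\sigma\rangle,\qquad \hat{\mathbf u}(t,\omega)=\psi\big(t,\omega,v(t,\omega),\zeta(t,\omega)\big).
\end{aligned} \tag{2.13}$$
The value function is $V(t,\omega)=G(t,\omega_t,v(t,\omega))$. As He and Jiang (2021) do for diffusions, we replace the equation for $V$ by the maximum condition. This matters here because $V$ need not be differentiable; see Remark 3.5.

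**Definition 2.7.** A *mild solution* of (2.13) is a pair of Borel maps $v:[0,T]\times\Omega\to\mathcal O$ and $\zeta:[0,T)\times\Omega\to\mathcal H^d$, with $v(T,\cdot)=F$, that has the following property. From every initial pair, $(v(r,\omega^r),\zeta(r,\omega^r))$ solves (2.8) for the control generated by $\hat{\mathbf u}=\psi(\cdot,\cdot,v,\zeta)$.

This is the identity that the functional Itô formula gives for a classical solution. We construct mild solutions with the following result.

**Theorem 2.8.** *Let Assumption 2.1 hold, and let $F$ be bounded and Lipschitz for $|\cdot|_T$. Let $\Phi:[0,T)\times\Omega\times\mathcal H\times\mathcal H^d\to\mathcal H$ be Borel. Suppose that, with $\ell=w(r)+|z|$,*
$$|\Phi(r,x,y,z)|\le L_0\big(w(r)^2(1+|y|)+w(r)|z|\big), \tag{2.14}$$
$$|\Phi(r,x,y,z)-\Phi(r,x',y',z')|\le L\ell^2\big(|x-x'|_r+|y-y'|\big)+L\ell|z-z'|. \tag{2.15}$$
*Then, from every initial pair, the equation*
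$$Y_s=F(X)+\int_s^T\Phi(r,X,Y_r,Z_r)\,dr-\int_s^TZ_r\,dW_r \tag{2.16}$$
*has a unique solution. It satisfies $|Y|\le c$ and $|Z_r|\le cw(r)$ almost everywhere, with $c$ independent of the initial pair.*

Two more quantities enter the main theorem. For an initial pair $(t,\omega)$, put
$$\varrho(h)=h^{2H}+\sup\{|\omega_r-\omega_s|^2:\ r,s\in[t,T],\ |r-s|\le h\}.$$
For a partition $\pi=\{t=s_0<\dots<s_l=T\}$, define the *total regret* of a control $u$ by
$$\mathcal R_\pi(u)=\sum_{i<l}\sup_{u'}\mathbb E\big[G(s_i,X_{s_i},Y^{u'}_{s_i})-G(s_i,X_{s_i},Y^u_{s_i})\big].$$
The $i$-th supremum runs over controls equal to $u$ outside $[s_i,s_{i+1})$. Thus $\mathcal R_\pi(u)=0$ means that $u$ is an equilibrium of the game in which each self controls one interval of $\pi$. Games of this type are used in Yong (2012).

**Theorem 2.9 (Existence, verification and uniqueness).** *Let Assumptions 2.1, 2.2 and 2.4 hold, with $T>0$ and $H\in(0,1/2]$ arbitrary. There are $c,h_0>0$ such that the following statements hold.*

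1. *System (2.13) has a mild solution $(v,\zeta)$. The map $v$ is continuous and is Lipschitz in $\omega$ uniformly in $t$, and $|\zeta|\le cw$. Any other mild solution has the same $v$ and, from every initial pair, the same $\zeta(r,\omega^r)$ for $dr\otimes d\mathbb P$-almost every point.*

2. *The strategy $\hat{\mathbf u}$ is an equilibrium with value $V$. For every initial pair and $0<h\le h_0\wedge(T-t)$,*
$$\sup_uJ(t,\omega;u\oplus_h\hat{\mathbf u})-V(t,\omega)\le c\,\varrho(h)\int_t^{t+h}w(r)^2dr. \tag{2.17}$$

3. *If $\mathbf u$ is an a.e. equilibrium from $(t,\omega)$, then $\mathbf u(r,\omega^r)=\hat{\mathbf u}(r,\omega^r)$, $dr\otimes d\mathbb P$-a.e.*

4. *Write $\hat u_r=\hat{\mathbf u}(r,\omega^r)$. For every initial pair, every partition $\pi$ of mesh $h\le h_0$ and every control $u$,*
$$\mathcal R_\pi(\hat u)\le c\varrho(h),\qquad \mathbb E\int_t^T|u_r-\hat u_r|^2dr\le c\big(\mathcal R_\pi(u)+\varrho(h)\big). \tag{2.18}$$

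Suppose $\omega$ is $H$-Hölder. Then, for fixed $t$, the gain in (2.17) is $O(h^{1+2H})$. By (2.18), any equilibrium of the partition game is within $O(h^H)$ of $\hat u$ in $L^2$.

Part 1 follows from Theorem 2.8 and the flow property of $\omega^r$. The other parts use a first-order formula for the effect of a deviation. The bound $|\zeta|\le cw$ allows us to compare the preferences of neighboring selves without applying an Itô formula to $X$.

## 3 Examples

Assumption 2.1 is in force throughout this section. The risk aversion $\gamma=\gamma(t,\omega_t)$ is a Lipschitz function with values in a compact subset of $(0,\infty)$.

### 3.1 General state-dependent rewards

The reward of Han and Wong (2021) is
$$\mathbb E^u\Big[\int_t^T\mathsf C(t,\omega_t,r,X,u_r)\,dr+\mathsf F(t,\omega_t,X)\Big]+\mathsf G\big(t,\omega_t,\mathbb E^u[X_T]\big). \tag{3.1}$$
Let $\mathcal H_0$ be a separable Hilbert space of functions of $(s,\xi)\in[0,T]\times\mathbb R^n$ that embeds continuously into the bounded Lipschitz functions. One may take an $L^2$-Sobolev space of order greater than $(n+3)/2$, or the span of finitely many bounded Lipschitz functions. Evaluation at $(s,\xi)$ is represented by a vector $e(s,\xi)\in\mathcal H_0$, and the map $e$ is bounded and Lipschitz. Regard $\mathsf C$ and $\mathsf F$ as $\mathcal H_0$-valued through their first two arguments.

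Append to $X$ the component $\bar X_r=\omega^r_T$. Its kernel is $(s,r)\mapsto K(T,r)$, which satisfies Assumption 2.1. Take $\mathcal H=\mathcal H_0\times\mathbb R^n$, $A=B=0$, and
$$F=(\mathsf F,0),\qquad C=\big(\mathsf C,\,K(T,r)(b+\sigma\lambda)\big),$$
$$G(t,(\xi,\bar\xi),y)=\langle e(t,\xi),y_1\rangle+\mathsf G(t,\xi,\bar\xi+y_2).$$
Then (2.6) equals (3.1). The data do not involve the past of $\bar X$, so $\hat{\mathbf u}$ remains a function of the original path $\omega^r$. If $\lambda$ is affine in $u$, the Hamiltonian is $\mathsf C(r,x_r,r,x,u)$ plus an affine function of $u$. This gives the following result.

**Corollary 3.1.** *Suppose that $\mathsf C$ and $\mathsf F$ satisfy Assumption 2.2 as $\mathcal H_0$-valued maps, and that the gradient of $\mathsf G$ in its last variable is bounded and Lipschitz in all variables. Suppose also that $\lambda$ is affine in $u$ and that $u\mapsto\mathsf C(r,x_r,r,x,u)$ is uniformly strongly concave. Then Theorem 2.9 applies to (3.1).*

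In the notation of Han and Wong, the two components of $v$ are $f^{s,y}+\int_t^Tc^{s,y,r}dr$ and $g-\omega_T$. Substituting the resulting expression for $V$ into their equation cancels the diagonal terms and leaves the maximum condition in (2.13).

### 3.2 MV objective for a controlled Volterra process

Consider an additive functional $\Delta_s=\int_t^s(\mu\,dr+\varsigma\cdot dW^u_r)$, whose coefficients depend on $(r,X,u_r)$. Take $\mathcal H=\mathbb R^2$, $F=0$, and
$$C=(\mu,|\varsigma|^2),\qquad Ay=(0,2\mu y_1),\qquad B_iy=(0,2\varsigma_iy_1). \tag{3.2}$$
Starting (2.4) at time $t$ gives $\Pi_r=(p_1+2p_2\Delta_r,p_2)$. By Itô's formula, $Y^u_t=(\mathbb E^u\Delta_T,\mathbb E^u\Delta_T^2)$. The MV criterion for $\Delta_T$ therefore corresponds to
$$G=y_1-\tfrac\gamma2(y_2-y_1^2). \tag{3.3}$$

Let $n=1$, $\mu=K(T,r)(b+\sigma\lambda)$ and $\varsigma=K(T,r)\sigma$. Then $\Delta_T=X_T-\omega_T$, and the coefficients (3.2) have the orders required in Assumption 2.2. Add a third component to record a quadratic effort cost. If $\lambda$ is affine in $u$, the Hamiltonian is an affine function minus $|u|^2/2$. The term $\omega_T$ does not affect comparisons between controls, so we obtain:

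**Corollary 3.2.** *If $n=1$ and $\lambda$ is affine in $u$, then Theorem 2.9 applies, up to the additive term $\omega_T$ in the value, to*
$$\mathbb E^u[X_T]-\frac{\gamma(t,\omega_t)}2\operatorname{Var}^u[X_T]-\frac12\mathbb E^u\int_t^T|u_r|^2dr.$$

### 3.3 MV portfolio selection under rough volatility

Let $\lambda=0$. Let the stock variance be $\nu=\nu(X_r)$, where $\nu(\cdot)$ is Lipschitz with values in a compact subset of $(0,\infty)$. The investor holds a proportion $u_r$ of wealth in the stock, and $U$ is a compact interval. With constants $\Upsilon$ and $\theta$, wealth satisfies
$$dM_r=M_r\big[(\Upsilon+\theta\nu u_r)\,dr+\sqrt\nu\,u_r\,dW^1_r\big].$$
The correlation between the stock and $X$ is arbitrary.

For the log-return criterion of Dai et al. (2021), use (3.2) and (3.3) with $\mu=\Upsilon+\theta\nu u-\nu u^2/2$ and $\varsigma=(\sqrt\nu u,0,\dots,0)$. Then $\partial^2_{uu}\mathfrak h=-(1+\gamma)\nu$, so Assumption 2.4 holds.

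The criterion of Björk et al. (2014) is $\mathbb E[M_T]-\frac{\gamma}{2M_t}\operatorname{Var}[M_T]$; see Lei et al. (2024) for a BSDE treatment in incomplete markets. After division by $M_t$, it is (3.3) applied to the first two moments of $M_T/M_t$. With $\mu=\Upsilon+\theta\nu u$, these moments are given by
$$F=(1,1),\quad C=0,\quad A=\operatorname{diag}(\mu,\,2\mu+\nu u^2),\quad B_1=\sqrt\nu\,u\operatorname{diag}(1,2),$$
and $B_i=0$ for $i>1$. By Jensen's inequality, the second moment is at least $e^{-2T\sup|\mu|}$. We may therefore take $\mathcal O=\{|y|\le R,\ y_2\ge e^{-2T\sup|\mu|}\}$. Since $\partial^2_{uu}\mathfrak h=-\gamma\nu y_2$, Assumption 2.4 holds again.

**Corollary 3.3.** *In this market, both criteria have an equilibrium on every horizon. It is unique almost everywhere among proportions that are Borel functions of $(r,\omega^r)$. For the second criterion, it is the projection onto $U$ of*
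$$\frac{\theta(v_1+\gamma v_1^2-\gamma v_2)}{\gamma v_2}+\frac{(1+\gamma v_1)\zeta^{(1)}-\gamma\zeta^{(2)}}{\gamma\sqrt\nu\,v_2},$$
*where $(\zeta^{(1)},\zeta^{(2)})$ is the component of $\zeta$ along $W^1$.*

The first term has the same form as under constant volatility, and the second is the hedging demand. Uniqueness among wealth-dependent proportions is not asserted.

### 3.4 Sharpness of the rates

Let $n=d=1$, $K(s,r)=k(s-r)$, $b=\lambda=0$, $\sigma=1$ and $U=[-1,1]$. Each self wants all future actions to match a target set by her own state:
$$J(t,\omega;u)=-\tfrac12\mathbb E\int_t^T(u_r-\sin\omega_t)^2dr. \tag{3.4}$$
This is (2.6) with $A=B=F=0$, $C=(u,u^2)$ and
$$G(t,\xi,y)=y_1\sin\xi-\tfrac12y_2-\tfrac12(T-t)\sin^2\xi.$$
All our assumptions hold, and $\hat u_r=\sin X_r$.

**Proposition 3.4.** *Start (3.4) from $(t,0)$, so that $\varrho(h)=h^{2H}$. There is $c>0$ with the following properties.*

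1. *For every $h\in(0,T-t]$, the deviation $u=0$ on $[t,t+h)$ gains at least $ch^{1+2H}$.*
2. *For each uniform partition $\pi$ of mesh $h$, there is a control $u$ with $\mathcal R_\pi(u)=0$ and $\mathbb E\int_t^T|u-\hat u|^2dr\ge c(T-t)h^{2H}$.*

In particular, the right side of (2.17) cannot be replaced by zero.

**Remark 3.5.** In this example,
$$v_1(t,\omega)=\int_t^T\sin(\omega_r)\,e^{-(r-t)^{2H}/(4H)}dr.$$
Both $v_1$ and $v_2$ are Lipschitz in $t$ for fixed $\omega$, but $V$ also depends on $t$ through $\sin\omega_t$. Take $\omega=\pi/4+\epsilon|\cdot-t|^{1/2}$ with $\epsilon>0$ small. Then $v_1\ne(T-t)\sin\omega_t$, so the difference quotient of $V$ in time is of order $h^{-1/2}$. Hence $\partial_tV$ does not exist, and the regularity assumption of Han and Wong fails although the data are smooth.

## 4 Concluding remarks

For the class considered here, the extended PHJB system is well posed in the mild sense on every horizon, and it identifies the only equilibrium. Roughness determines the value of short commitment and the rate at which partition games approach their limit. We have not proved that $v$ is a classical solution under smoother data. The argument also uses bounded actions, Lipschitz coefficients and an uncontrolled Volterra diffusion coefficient, and it does not extend directly beyond them.

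## Appendix A. Brief summary of standard tools

**A Gronwall inequality.** The $j$-fold convolution of $k^2$ equals $\Gamma(2H)^jt^{2Hj-1}/\Gamma(2Hj)$. Thus, for bounded measurable $e,g\ge0$ on $[0,T]$, iteration gives
$$e\le g+c\,k^2*e\quad\Longrightarrow\quad e\le g+c'\,k^2*g. \tag{A.1}$$
Also $1*k^2\le ck^2$ and $k^2*k^2\le ck^2$ on $(0,T]$.

**The forward equation.** Under Assumption 2.1, Picard iteration gives a pathwise unique solution of (2.2), whose law is Borel in $(t,\omega)$. For $q\ge2$, the kernel bounds and the Burkholder-Davis-Gundy (BDG) inequality give
$$\big\|(\omega^r_s-\omega_s)-(\omega^{r'}_{s'}-\omega_{s'})\big\|_{L^q}\le c_q(|r-r'|+|s-s'|)^H.$$
In particular, the increments in $s$ of $\omega^r-\omega$ are bounded in $L^q$ by $c_q|s-s'|^{H/2}(r-t)^{H/2}$. By Kolmogorov's criterion, $r\mapsto\omega^r$ is continuous in $\Omega$, and
$$\mathbb E|X_r-X_s|^2\le c\varrho(|r-s|),\qquad\mathbb E\|\omega^r-\omega\|\le c(r-t)^{H/2},\qquad r,s\in[t,T]. \tag{A.2}$$
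If $X'$ starts from $(t,\omega')$, then (A.1) gives
$$\mathbb E|X-X'|_r^2\le c\|\omega-\omega'\|^2. \tag{A.3}$$
Finally, $X$ also solves the equation started from $(r,\omega^r)$. Given $\mathcal F_r$, the process $(\omega^s,W_s-W_r)_{s\ge r}$ therefore has the law of the system started from that pair. This is the *flow property* of Viens and Zhang (2019).

**Lipschitz BSDEs.** In a Brownian filtration, an $\mathcal H$-valued BSDE has a unique solution if its terminal value is square integrable and its generator is uniformly Lipschitz in $(y,z)$ and bounded at $(0,0)$ (Hu and Peng, 1991). The same holds if the bound at $(0,0)$ is $cw^2$ and the Lipschitz constants in $y$ and $z$ are $cw^2$ and $cw$. Indeed, the deterministic time change $r\mapsto\int_t^rw^2$ reduces this case to the first.

**BMO.** For a progressively measurable process $\eta$, put
$$\|\eta\|_{\rm bmo}^2=\sup_r\Big\|\mathbb E_r\int_r^T|\eta_s|^2ds\Big\|_\infty.$$
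By optional sampling, the same bound holds at stopping times. For continuous adapted $\Lambda\ge0$ and integers $j\ge1$,
$$\mathbb E_s\int_s^T\Lambda|\eta|^2dr\le\|\eta\|^2_{\rm bmo}\,\mathbb E_s\sup_{[s,T]}\Lambda,\qquad \mathbb E_s\Big(\int_s^T|\eta|^2dr\Big)^j\le j!\,\|\eta\|_{\rm bmo}^{2j}. \tag{A.4}$$
The first inequality follows by conditioning at the first time $\Lambda$ exceeds a level and integrating over levels. The second is the energy inequality (Kazamaki, 1994).

## Appendix B. Proofs of results

### B.1 Three auxiliary estimates

**Lemma B.1.** *Let $(Y,Z)$ be a solution of $dY=-\phi\,dr+Z\,dW$ with $Y_T=F(X)$ and $|\phi|\le L_0(w^2(1+|Y|)+w|Z|)$. Then $|Y|\le R$ and $\|Z\|_{\rm bmo}\le R$, where $R$ depends only on $L_0$, $\sup|F|$, $T$ and $H$.*

*Proof.* With $\alpha=3L_0+2L_0^2$, we have
$$2|Y||\phi|\le L_0w^2+\alpha w^2|Y|^2+\tfrac12|Z|^2.$$
Let $e_r=\exp(\alpha\int_0^rw^2)$. Itô's formula for $e|Y|^2$ gives
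$$|Y_s|^2+\tfrac12\mathbb E_s\int_s^T|Z|^2dr\le e_T\Big(\sup|F|^2+L_0\int_0^Tw^2dr\Big).\qquad\square$$

The next lemma holds in any filtration that satisfies the usual conditions and in which $W$ is a Brownian motion.

**Lemma B.2.** *There are $\varepsilon_0,c_0>0$, depending only on $L$, with the following property. Let $(\mathsf Y,\mathsf Z)$ be a solution of $d\mathsf Y=-\phi\,dr+\mathsf Z\,dW$ on $[s,T]$, where*
$$|\phi|\le L\ell^2|\mathsf Y|+L\ell|\mathsf Z|+g,\qquad0\le\ell\le\beta+\eta.$$
*Assume that $g\ge0$, that $\beta\in L^2(s,T)$ is deterministic, and that $\|\eta\|_{\rm bmo}\le\varepsilon_0$. Then*
$$\mathbb E_s\Big[\sup_{[s,T]}|\mathsf Y|^2+\int_s^T|\mathsf Z|^2dr\Big]\le c_0e^{c_0\int_s^T\beta^2}\,\mathbb E_s\Big[|\mathsf Y_T|^2+\Big(\int_s^Tg\,dr\Big)^2\Big].$$

*Proof.* Put $L_1=4L+4L^2$ and $e_r=\exp(L_1\int_s^r\beta^2)$. Then
$$2|\mathsf Y||\phi|\le\tfrac12|\mathsf Z|^2+L_1(\beta^2+\eta^2)|\mathsf Y|^2+2|\mathsf Y|g.$$
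Apply Itô's formula to $e|\mathsf Y|^2$, followed by the BDG inequality. With a universal constant $c_*$,
$$\Xi:=\mathbb E_s\Big[\sup e|\mathsf Y|^2+\int_s^Te|\mathsf Z|^2dr\Big]\le c_*\mathbb E_s\Big[e_T|\mathsf Y_T|^2+\int_s^Te\big(L_1\eta^2|\mathsf Y|^2+2|\mathsf Y|g\big)dr\Big].$$
By (A.4) and Young's inequality, the right side is at most
$$c_*e_T\mathbb E_s|\mathsf Y_T|^2+\big(c_*L_1\varepsilon_0^2+\tfrac14\big)\Xi+4c_*^2e_T\,\mathbb E_s\Big(\int_s^Tg\,dr\Big)^2.$$
Take $\varepsilon_0^2=1/(4c_*L_1)$ and absorb $\Xi$, which is finite almost surely. $\square$

We now resample the noise. Fix $t\le a<a'=a+\epsilon<T$. Let $W'$ be obtained from $W$ by replacing its increments on $(a,a']$ with those of an independent Brownian motion. For a functional $\xi$ of $W$, let $\xi'$ be the same functional of $W'$.

We work in the joint filtration of the two independent Brownian motions. This enlargement changes neither the conditional expectations of functionals of $W$ nor the BMO norms of processes adapted to $W$. Write $\|\xi\|_q=(\mathbb E_a|\xi|^q)^{1/q}$, computed under a regular conditional probability.

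Since $\mathbb E[\xi'|\mathcal F_{a'}]=\mathbb E_a\xi$, Jensen's inequality gives
$$\|\mathbb E_{a'}\xi-\mathbb E_a\xi\|_2\le\|\xi-\xi'\|_2. \tag{B.1}$$

**Lemma B.3.** *Let $D_r=|X-X'|_r$. Then $\|D_r\|_4\le c\sqrt\epsilon\,k(r-a')$ for $r\in(a',T]$.*

*Proof.* The function $e(r)=\|D_r\|_4^2$ is bounded and vanishes on $[0,a]$. On $(a,a']$, estimate the two stochastic integrals separately, using the boundedness of $\sigma$. For the drift, and for the stochastic integral after $a'$, use the Lipschitz conditions. The BDG and Minkowski inequalities give
$$\|X_r-X'_r\|_4^2\le c\,\big(k^2*(1_{(a,a']}+e)\big)(r).$$
Moreover,
$$e(r)\le2\|X_r-X_r'\|_4^2+2\int_0^r\|X_s-X_s'\|_4^2ds.$$
Since $1*k^2\le ck^2$, it follows that $e\le c\,k^2*(1_{(a,a']}+e)$. By (A.1), $e\le c\,k^2*1_{(a,a']}$. As $k$ is nonincreasing, the last expression is at most $c\epsilon k(r-a')^2$ for $r>a'$. $\square$

### B.2 Proof of Lemma 2.3

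The generator in (2.8) has the weighted Lipschitz bounds of Appendix A and satisfies (2.14), uniformly in $u$. Hence (2.8) has a unique solution $(Y,Z)$, and Lemma B.1 bounds it.

Let $Q$ be the product of $\Pi$ and the density process of $\mathbb P^u$, normalized to equal one at time $s$. Itô's formula gives
$$dQ_r=A^*Q_r\,dr+\sum_i(B_i^*+\lambda_i)Q_r\,dW^i_r,\qquad Q_s=p. \tag{B.2}$$
The BDG and Gronwall inequalities yield
$$\mathbb E_s\sup_{[s,T]}|Q|^2\le c|p|^2,\qquad\mathbb E_s|Q_r-p|^2\le c|p|^2(r-s)^{2H}. \tag{B.3}$$
These bounds also hold for bounded $\mathcal F_s$-measurable $p$.

By Itô's formula, $\langle Q,Y\rangle+\int_s^\cdot\langle Q,C\rangle dr$ is a local martingale. Its supremum is integrable, so it is a martingale. Bayes' formula now identifies $\langle p,Y_s\rangle$ with the right side of (2.5). $\square$

### B.3 Proof of Lemma 2.6

Compactness and strong concavity give a unique maximizer, which is Borel by the measurable maximum theorem. The first-order condition is $\partial_u\mathfrak h(\psi)\cdot(u-\psi)\le0$ for all $u\in U$. Together with strong concavity, it gives (2.11).

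Let $\mathfrak h'$ and $\psi'$ correspond to $(x',y',z')$. Strong concavity and the two first-order conditions give
$$m|\psi-\psi'|^2\le\big(\partial_u\mathfrak h(\psi')-\partial_u\mathfrak h(\psi)\big)\cdot(\psi-\psi')\le\big(\partial_u\mathfrak h(\psi')-\partial_u\mathfrak h'(\psi')\big)\cdot(\psi-\psi').$$
For $y,y'$ in a fixed bounded set, we have $|\partial_uf|\le c(w+|z|)$ and
$$|\partial_uf(r,x,u,y,z)-\partial_uf(r,x',u,y',z')|\le c(w+|z|)|x-x'|_r+cw|y-y'|+c|z-z'|.$$
Since $G_y$ is bounded and Lipschitz, (2.12) follows. $\square$

### B.4 Proof of Theorem 2.8

For $N\ge1$, let $P^N_r$ be the projection of $\mathcal H^d$ onto the ball of radius $Nw(r)$, and set
$$\Phi_N(r,x,y,z)=\Phi(r,x,y,P^N_rz).$$
This generator satisfies (2.14). It also satisfies (2.15) with $\ell=w+|P_r^Nz|\le(N+1)w$. By Appendix A, the truncated BSDE has a unique solution $(Y,Z)$. By Lemma B.1, $|Y|\le R$ and $\|Z\|_{\rm bmo}\le R$, independently of $N$.

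Put $\ell_r=w(r)+|P^N_rZ_r|$. We shall bound $\ell/w$ independently of $N$ and of the initial pair.

Choose $\tau>0$ such that
$$2L_0^2\big((1+R)^2\tau^2+R^2\tau\big)\le\varepsilon_0^2. \tag{B.4}$$
Take $T=t_0>t_1>\dots>t_M=t$ with $\int_{t_{j+1}}^{t_j}w^2\le\tau$ and $M\le1+\tau^{-1}\int_0^Tw^2$. Let $S_0=1$. For $j\ge1$, let $S_j$ be the $dr\otimes d\mathbb P$-essential supremum of $\ell_r/w(r)$ on $[t_j,T)$. Then $1\le S_j\le N+1$.

Suppose that $S_j$ has been bounded independently of $N$ and of the initial pair. Below, $c_j$ denotes constants that depend only on that bound and the data. We prove such a bound for $S_{j+1}$.

We use two elementary facts. First, for $1\le q\le2/(1-H)$ we have $q(\frac12-H)<1$, so a beta integral gives
$$\int_{a'}^Tw(r)^2k(r-a')^q\,dr\le c\,w(a')^q. \tag{B.5}$$
Second, let $\mathsf Z$ be progressively measurable and square integrable. The Lebesgue differentiation theorem for $L^1(\mathbb P)$-valued functions gives, for almost every $a$,
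$$\frac1\epsilon\,\mathbb E_a\int_a^{a+\epsilon}|\mathsf Z_r|^2dr\longrightarrow|\mathsf Z_a|^2\quad\text{in }L^1(\mathbb P)\text{ as }\epsilon\downarrow0. \tag{B.6}$$

*Step 1: the small part of $Z$.* Write $Y_{t_j}=\mathbb EY_{t_j}+\int_t^{t_j}Z^0dW$. For $r\in[t_{j+1},t_j]$, the equation gives
$$\int_r^{t_j}(Z-Z^0)\,dW=\int_r^{t_j}\Phi_N\,ds-\mathbb E_r\int_r^{t_j}\Phi_N\,ds.$$
By (2.14), the Cauchy-Schwarz inequality and (B.4),
$$\mathbb E_r\int_r^{t_j}|Z-Z^0|^2ds\le\mathbb E_r\Big(\int_r^{t_j}|\Phi_N|\,ds\Big)^2\le\varepsilon_0^2.$$
Thus $\eta=|Z-Z^0|1_{[t_{j+1},t_j]}$ satisfies $\|\eta\|_{\rm bmo}\le\varepsilon_0$.

*Step 2: the bounded part of $Z$.* Resample the noise on $(a,a']$. After $a'$, the pairs $(Y,Z)$ and $(Y',Z')$ are driven by the same Brownian increments. Their difference therefore satisfies the generator inequality of Lemma B.2 on $[a',T]$, with
$$g=L\ell^2D,\qquad|Y_T-Y_T'|\le cD_T. \tag{B.7}$$

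Let $a'<t_j$, and apply that lemma on $[t_j,T]$ with $\beta=S_jw$ and no BMO part. By Minkowski's inequality, Lemma B.3 and (B.5),
$$\|Y_{t_j}-Y'_{t_j}\|_2\le c_j\Big(\|D_T\|_2+\int_{t_j}^Tw^2\|D_r\|_2\,dr\Big)\le c_j\sqrt\epsilon\,w(a').$$
By (B.1), $\mathbb E_a\int_a^{a'}|Z^0|^2dr\le c_j^2\epsilon\,w(a')^2$. Then (B.6) gives $|Z^0|\le c_jw$ almost everywhere.

Combining this with Step 1 and the bound on $S_j$, we obtain
$$\ell\le c_jw+\eta\quad\text{on }[t_{j+1},T). \tag{B.8}$$

*Step 3: a sublinear inequality.* Write $S=S_{j+1}$, and let $t_{j+1}\le a<a'<T$. By (B.7) and (B.8), Lemma B.2 applies on $[a',T]$ with a constant that does not involve $S$:
$$\|Y_{a'}-Y'_{a'}\|_2\le c_j\Big(\|D_T\|_2+\Big\|\int_{a'}^T\ell^2D\,dr\Big\|_2\Big). \tag{B.9}$$
Let $q=2/(1-H)\in(2,4]$. Since $\ell^2\le\ell^{1+H}(Sw)^{1-H}$, Hölder's inequality gives
$$\int_{a'}^T\ell^2D\,dr\le S^{1-H}\Big(\int_{a'}^T\ell^2dr\Big)^{(1+H)/2}\Big(\int_{a'}^Tw^2D^q\,dr\Big)^{1/q}.$$
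We have $\|\ell\|_{\rm bmo}\le c$. By (A.4), the middle factor therefore has $\|\cdot\|_4$-norm at most $c$. Because $q\le4$, Minkowski's inequality bounds the $\|\cdot\|_4$-norm of the last factor by
$$\Big(\int_{a'}^Tw^2\|D_r\|_4^q\,dr\Big)^{1/q}\le c\sqrt\epsilon\,w(a'),$$
where we used Lemma B.3 and (B.5). Hence (B.1) and (B.9) give
$$\|Y_{a'}-\mathbb E_aY_{a'}\|_2\le c_jS^{1-H}\sqrt\epsilon\,w(a').$$

The equation on $[a,a']$ yields
$$\int_a^{a'}Z\,dW=Y_{a'}-\mathbb E_aY_{a'}+\int_a^{a'}\Phi_N\,dr-\mathbb E_a\int_a^{a'}\Phi_N\,dr.$$
Since $|\Phi_N|\le L_0(1+R+N)w^2$, it follows that
$$\Big(\frac1\epsilon\mathbb E_a\int_a^{a'}|Z|^2dr\Big)^{1/2}\le c_jS^{1-H}w(a')+L_0(1+R+N)\sqrt\epsilon\,w(a')^2.$$
Let $\epsilon\downarrow0$ with $N$ fixed. By (B.6), $|Z|\le c_jS^{1-H}w$ almost everywhere on $[t_{j+1},T)$. Therefore
$$S\le1+c_jS^{1-H}.$$
As $1\le S<\infty$, we conclude that $S\le(1+c_j)^{1/H}$. This completes the induction.

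*Step 4: conclusion.* The number of steps is bounded in terms of the data. Hence $\ell\le\bar Sw$, with $\bar S$ independent of $N$ and of the initial pair. For $N\ge\bar S$ we have $|P_r^NZ_r|<Nw(r)$, so $P^N_rZ_r=Z_r$. Thus $(Y,Z)$ solves (2.16) and has the stated bounds.

Compare any other solution with this one, using (2.15) with $\ell=w+|Z|\le\bar Sw$. Lemma B.2 with $g=\eta=0$ shows that the two solutions coincide. $\square$

### B.5 Proof of Theorem 2.9

**Part 1.** Let $L_0$ be a constant for which $f$ satisfies (2.14) uniformly in $u$, and take $R$ from Lemma B.1. Let $P_{\mathcal O}$ and $P_R$ be the projections onto $\mathcal O$ and the ball of radius $R$. Set
$$\Phi(r,x,y,z)=f\big(r,x,\psi(r,x,P_{\mathcal O}y,z),P_Ry,z\big).$$
Then (2.14) holds with the same $L_0$. For $|y|,|y'|\le R$ and $\ell=w+|z|$,
$$|f(r,x,u,y,z)-f(r,x',u',y',z')|\le c\ell|u-u'|+cw\ell|x-x'|_r+cw^2|y-y'|+cw|z-z'|.$$
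Together with (2.12), this gives (2.15).

Let $(Y,Z)$ be the solution from Theorem 2.8. Since $|Y|\le R$, it solves (2.8) for the control $\hat u_r=\psi(r,X,P_{\mathcal O}Y_r,Z_r)$. Thus $Y=Y^{\hat u}$ takes values in $\mathcal O$, and both projections can be dropped. Along this solution, $|Z|\le cw$ and $|\Phi|\le cw^2$.

Conversely, if a control satisfies
$$u_r=\psi(r,X,Y^u_r,Z^u_r)\quad\text{almost everywhere}, \tag{B.10}$$
then $(Y^u,Z^u)$ solves (2.16). Hence $(Y^u,Z^u)=(Y,Z)$ and $u=\hat u$. This proves the uniqueness of mild solutions.

Define $v(t,\omega)=Y_t$, which is deterministic, and put $v(T,\cdot)=F$. Lemma B.2 and (A.3) give
$$|v(t,\omega)-v(t,\omega')|\le c\|\omega-\omega'\|.$$

We claim that $Y_r=v(r,\omega^r)$ almost surely. Approximate $\omega^r$ uniformly by countably valued $\mathcal F_r$-measurable paths $\omega^{(j)}$. Pasting solutions on the level sets of $\omega^{(j)}$ gives a solution on $[r,T]$ started from $\omega^{(j)}$, with initial value $v(r,\omega^{(j)})$. By the flow property, Lemma B.2 and the conditional form of (A.3), this value differs from $Y_r$ by at most $c\|\omega^{(j)}-\omega^r\|$. The claim follows.

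Consequently, $v(t,\omega)=\mathbb E[v(r,\omega^r)+\int_t^r\Phi\,ds]$. By (A.2), $|v(t,\omega)-v(r,\omega)|\le c(r-t)^{H/2}$. Thus $v$ is continuous, and $Y_r=v(r,\omega^r)$ holds simultaneously for all $r$.

For integers $j>1/(T-t)$, define the Borel maps
$$\zeta_j(t,\omega)=j\,\mathbb E\big[v(t+1/j,\omega^{t+1/j})\,(W_{t+1/j}-W_t)\big]\in\mathcal H^d.$$
Let $\zeta=\lim_j\zeta_j$ where the limit exists, and $\zeta=0$ elsewhere. For fixed $r<T$, the flow property and the BSDE give
$$\zeta_j(r,\omega^r)=j\,\mathbb E_r\int_r^{r+1/j}Z_s\,ds+O(j^{-1/2}),$$
with a deterministic bound on the remainder. Taking $r=t$ shows that $|\zeta|\le cw$.

For almost every $r$, the averages $j\int_r^{r+1/j}Z\,ds$ converge to $Z_r$ almost surely and boundedly. Conditional dominated convergence gives $\zeta(r,\omega^r)=Z_r$. Hence $(v,\zeta)$ is a mild solution. Moreover, $\hat{\mathbf u}$ generates $\hat u$, and $J(t,\omega;\hat{\mathbf u})=V(t,\omega)$.

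**The effect of a deviation.** Let two controls $u,u'$ agree outside $I=[s,s')$. Put
$$\Gamma=G(s,X_s,Y^{u'}_s)-G(s,X_s,Y^u_s),$$
$$\delta_r=f(r,X,u'_r,Y^u_r,Z^u_r)-f(r,X,u_r,Y^u_r,Z^u_r).$$
Let $Q$ solve (B.2) under the control $u'$, starting from $p=G_y(s,X_s,Y^u_s)$. We claim that
$$\Big|\Gamma-\mathbb E_s\int_I\langle Q_r,\delta_r\rangle dr\Big|\le c\,\mathbb E_s\Big(\int_I|\delta_r|dr\Big)^2,\qquad|\delta|\le c(w+|Z^u|)|u'-u|. \tag{B.11}$$

The second bound follows from the bound on $\partial_uf$. For the first, observe that $\mathsf Y=Y^{u'}-Y^u$ solves the linear equation (2.8) for $u'$, with $F$ replaced by $0$ and $C$ replaced by $\delta$. As in Section B.2,
$$\langle p,\mathsf Y_s\rangle=\mathbb E_s\int_I\langle Q_r,\delta_r\rangle\,dr.$$
This identity holds for any bounded $\mathcal F_s$-measurable initial value of $Q$. Using the initial value $\mathsf Y_s$ and (B.3), we get $|\mathsf Y_s|^2\le c\,\mathbb E_s(\int_I|\delta|dr)^2$. Finally, $|\Gamma-\langle p,\mathsf Y_s\rangle|\le c|\mathsf Y_s|^2$, because $\mathcal O$ is convex and $G_y$ is Lipschitz. This proves (B.11).

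Put $p_r=G_y(r,X_r,Y_r)$, where $Y$ is the solution from Part 1. Suppose that $|I|\le h$. For $r\in I$, the bounds on $Z$ and $\Phi$ give $\mathbb E|Y_r-Y_s|^2\le ch^{2H}$. Hence (A.2) and (B.3) imply
$$\mathbb E|Q_r-p_r|^2\le c\big(\varrho(h)+\mathbb E|Y^u_s-Y_s|^2\big),\qquad r\in I. \tag{B.12}$$

**Part 2.** Take $u=\hat u$ in (B.11). Then $|\delta|\le cw|u'-\hat u|$, and (2.11) gives $\langle p_r,\delta_r\rangle\le-\frac m2|u'_r-\hat u_r|^2$. By Young's inequality,
$$\langle Q_r,\delta_r\rangle\le-\tfrac m4|u'_r-\hat u_r|^2+cw^2|Q_r-p_r|^2.$$
Also $(\int_I|\delta|dr)^2\le ch^{2H}\int_I|u'-\hat u|^2dr$. Thus (B.11) and (B.12) give
$$\mathbb E\Gamma\le\big(ch^{2H}-\tfrac m4\big)\mathbb E\int_I|u'-\hat u|^2dr+c\varrho(h)\int_Iw^2dr. \tag{B.13}$$
Choose $h_0$ so that the first term is nonpositive for $h\le h_0$. Taking $I=[t,t+h)$ proves (2.17).

For every $t<T$ and every continuous $\omega$, the right side of (2.17) is $o(h)$. Hence $\hat{\mathbf u}$ is an equilibrium.

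**Part 3.** We use a Lebesgue differentiation argument, as Hu et al. (2017) do for linear-quadratic problems. Let $u$ be generated by $\mathbf u$. Fix $a\in U$, and put
$$\delta_r=f(r,X,a,Y^u_r,Z^u_r)-f(r,X,u_r,Y^u_r,Z^u_r),\qquad t\le r<T.$$
This process is square integrable. For almost every $s$, therefore, $\delta_s\in L^2(\mathbb P)$ and
$$\frac1h\int_s^{s+h}\mathbb E|\delta_r-\delta_s|^2dr\longrightarrow0.$$

Fix such an $s$. Let $\Gamma_h$ be the gain from replacing $u$ by $a$ on $[s,s+h)$. The error term in (B.11) has expectation $O(h^2)$. Using also (B.3), we obtain
$$\Gamma_h/h\longrightarrow\langle G_y(s,X_s,Y^u_s),\delta_s\rangle\quad\text{in }L^1(\mathbb P).$$
For each $h$, the flow property and (2.5) give
$$\Gamma_h=J(s,\omega^s;a\oplus_h\mathbf u)-J(s,\omega^s;\mathbf u)\quad\text{almost surely}.$$
Pass to a sequence $h\downarrow0$ along which the convergence is almost sure. The equilibrium condition then implies
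$$\mathfrak h(s,X,Y^u_s,Z^u_s,a)\le\mathfrak h(s,X,Y^u_s,Z^u_s,u_s),\qquad ds\otimes d\mathbb P\text{-a.e.}$$
Letting $a$ range over a countable dense subset of $U$ gives (B.10). Hence $u=\hat u$.

**Part 4.** Summing (B.13) over the partition gives $\mathcal R_\pi(\hat u)\le c\varrho(h)$.

For the second inequality, write
$$\bar u=u-\hat u,\qquad\bar Y=Y^u-Y,\qquad\bar Z=Z^u-Z,\qquad\chi=w|\bar Y|+|\bar Z|.$$
The processes $\bar u$ and $\bar Y$ are bounded, and $\bar Y_T=0$. Since $|Z|\le cw$, the generator of $\bar Y$ is bounded by $cw(\chi+|\bar u|)$.

Fix $I=[s_i,s_{i+1})$ and put $s=s_i$. Let $\mathcal R_i\ge0$ be the corresponding term of $\mathcal R_\pi(u)$. Apply (B.11) to the deviation from $u$ that uses $\hat u$ on $I$, so that $\mathbb E\Gamma\le\mathcal R_i$. Put
$$\hat\delta_r=f(r,X,\hat u_r,Y_r,Z_r)-f(r,X,u_r,Y_r,Z_r).$$
On $I$ we have
$$\langle p_r,\hat\delta_r\rangle\ge\tfrac m2|\bar u_r|^2,\qquad|\hat\delta|\le cw|\bar u|,\qquad|\delta-\hat\delta|\le c|\bar u|\chi.$$
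Since $p_r$ and $\bar u$ are bounded and $w\ge1$, it follows that
$$\begin{aligned}
\langle Q_r,\delta_r\rangle&\ge\tfrac m2|\bar u|^2-cw|\bar u||Q_r-p_r|-c|\bar u|\chi\,(1+|Q_r-p_r|)\\
&\ge\tfrac m4|\bar u|^2-cw^2|Q_r-p_r|^2-c\chi^2.
\end{aligned}$$

For $r\in I$, the equation for $\bar Y$ gives
$$\mathbb E|\bar Y_s|^2\le2\mathbb E|\bar Y_r|^2+ch^{2H}+c\,\mathbb E\int_I|\bar Z_q|^2dq.$$
Insert this into (B.12), multiply by $w(r)^2$ and integrate. We obtain
$$\mathbb E\int_Iw^2|Q_r-p_r|^2dr\le c\varrho(h)\int_Iw^2dr+c\,\mathbb E\int_I\chi^2dr.$$
The error term in (B.11) satisfies
$$\mathbb E\Big(\int_I|\delta|dr\Big)^2\le ch^{2H}\,\mathbb E\int_I|\bar u|^2dr+c\,\mathbb E\int_I\chi^2dr.$$
After decreasing $h_0$, these estimates give
$$\mathbb E\int_I|\bar u|^2dr\le c\Big(\mathcal R_i+\varrho(h)\int_Iw^2dr+\mathbb E\int_I\chi^2dr\Big). \tag{B.14}$$

It remains to absorb the last term. For $\alpha\ge2$, let $e_r=\exp(\alpha\int_t^rw^2)$. Itô's formula for $e|\bar Y|^2$ and Young's inequality give
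$$\mathbb E\int_t^Te\big(\alpha w^2|\bar Y|^2+|\bar Z|^2\big)dr\le\mathbb E\int_t^Te\Big(\frac\alpha2w^2|\bar Y|^2+\frac c\alpha(\chi^2+|\bar u|^2)\Big)dr.$$
Thus, for all large $\alpha$ and with $c$ independent of $\alpha$,
$$\mathbb E\int_t^Te\chi^2dr\le\frac c\alpha\,\mathbb E\int_t^Te|\bar u|^2dr. \tag{B.15}$$

Given $\alpha$, a small enough $h_0$ ensures that $e_{s_{i+1}}\le2e_{s_i}$ for all $i$. Multiply (B.14) by $e_{s_{i+1}}$, sum over $i$, and use (B.15):
$$\mathbb E\int_t^Te|\bar u|^2dr\le ce_T\big(\mathcal R_\pi(u)+\varrho(h)\big)+\frac c\alpha\,\mathbb E\int_t^Te|\bar u|^2dr.$$
Here $c$ is still independent of $\alpha$. Fix $\alpha$ large enough to absorb the last term, and then fix $h_0$. This proves (2.18). $\square$

### B.6 Proof of Proposition 3.4

Let $t\le s<r\le T$. Then $X_r=\omega^s_r+\tau N$, where $\tau^2=(r-s)^{2H}/(2H)$ and $N$ is standard normal and independent of $\mathcal F_s$. The Cauchy-Schwarz inequality and Gaussian integration by parts give
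$$\operatorname{Var}_s(\sin X_r)\ge\big(\mathbb E_s[N\sin X_r]\big)^2=\tau^2e^{-\tau^2}\cos^2\omega^s_r.$$
Since $\omega^s_r$ is a centered Gaussian variable, $\mathbb E\cos^2\omega^s_r\ge\frac12$. Therefore
$$\mathbb E(\sin X_r-\sin X_s)^2\ge c(r-s)^{2H}. \tag{B.16}$$

The deviation $u=0$ on $[t,t+h)$ gains $\frac12\int_t^{t+h}\mathbb E\sin^2X_r\,dr$. The first claim follows from (B.16) with $s=t$.

For the second claim, take $u_r=\sin X_{s_i}$ on $[s_i,s_{i+1})$. Each self then has zero loss on her own interval and cannot affect her loss afterwards. Hence $\mathcal R_\pi(u)=0$. Integrating (B.16) over each interval and summing gives the lower bound. $\square$
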